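# Stackelberg Stochastic Linear-Quadratic Differential Games: A Short Proof of the Lü–Ma–Wang Well-Posedness Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lü, Ma and Wang [7] characterized the linear closed-loop equilibrium strategies of a Stackelberg stochastic linear-quadratic game by an equilibrium Riccati equation (ERE). They proved that, in three cases, the ERE is uniquely solvable on every finite horizon. We give short proofs of both results under the same standing assumptions: bounded deterministic coefficients, nonnegative state weights and uniformly positive control weights.

The characterization comes from integrating an ordinary differential equation over the perturbation interval. Global solvability comes, in all three cases, from one differential inequality for a weighted trace of the leader's value matrix. The argument covers every game with a scalar state. In higher dimensions, it applies when the follower does not control the diffusion and her drift matrix $B_2R_2^{-1}B_2^\top$ is positive definite and absolutely continuous.

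## 1 Introduction

This paper concerns a leader-follower game of linear-quadratic (LQ) type. Let $W$ be a real Brownian motion with augmented natural filtration $\{\mathcal F_t\}$, and put $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We write $\mathbb S^n$ for the symmetric $n\times n$ matrices and $\mathbb S^n_+$ for the positive semidefinite ones. The norm $|\cdot|$ is the Euclidean (Frobenius) norm, and $|x|_N^2=\langle Nx,x\rangle$. A constant $\mathcal C$ depends only on the data of the game and on any arguments displayed.

Starting from $(t,\xi)\in[0,T)\times L^2_{\mathcal F_t}(\Omega;\mathbb R^n)$, the state evolves by

$$
dX=(AX+B_1u+B_2v)\,ds+(CX+D_1u+D_2v)\,dW(s),\qquad X(t)=\xi. \tag{1.1}
$$

The leader chooses the $\mathbb R^{m_1}$-valued control $u$, and the follower chooses the $\mathbb R^{m_2}$-valued control $v$. Their costs are

$$
\begin{aligned}
\mathcal J_1(t,\xi;u,v)&=\tfrac12\mathbb E_t\Big[\int_t^T\big(|X|_{Q_1}^2+|u|_{R_1}^2\big)ds+|X(T)|_{G_1}^2\Big],\\
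\mathcal J_2(t,\xi;u,v)&=\tfrac12\mathbb E_t\Big[\int_t^T\big(|X|_{Q_2}^2+|v|_{R_2}^2\big)ds+|X(T)|_{G_2}^2\Big].
\end{aligned} \tag{1.2}
$$

The following hypothesis, which is that of [7], is in force throughout.

**Assumption 1.** All coefficients are deterministic, bounded and measurable in time. The weights are symmetric, and $Q_i\ge0$, $G_i\ge0$, $R_i\ge\delta I$ for $i=1,2$ and some $\delta>0$.

### 1.1 Time-inconsistency

A plan that is best for the leader at time $0$ need not remain best later. Lü, Ma and Wang [7] therefore look for a linear feedback that she cannot improve, to first order, by a brief deviation. They show that such feedbacks correspond to solutions of the ERE, a coupled system for two value matrices $P_1,P_2$ [7, Theorem 3.1]. They also show that a solution gives a feedback Stackelberg equilibrium [7, Theorem 3.2].

Their main existence result [7, Theorems 4.1 and 4.2] says that the ERE has exactly one solution on $[0,T]$, for any $T$, in each of the following cases:

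- (i) the game is one-dimensional and $|D_2|>\delta$;
- (ii) the game is one-dimensional and $D_2=0$;
- (iii) $D_2=0$, $\operatorname{Rank}B_2(s)=n$ for all $s$, and $B_2,R_2$ are continuously differentiable.

### 1.2 The weighted trace approach

We reprove these results in three steps.

**Step 1.** The leader's cost under any linear feedback is $\frac12\langle P_1(t)\xi,\xi\rangle$. The effect of a brief deviation can thus be read off from the ordinary differential equation for $(P_1,P_2)$ (Theorem 3.1). This replaces the state perturbation estimates, adjoint backward SDEs and decoupling in [7].

**Step 2.** Both value matrices stay bounded as long as the leader's gain $\bar\Theta_1$ stays bounded in $L^2$ (Lemma 6.1). A pointwise estimate of the gain is not needed.

**Step 3.** Put $y=\operatorname{tr}(MP_1)$, where $M=1$ if $n=1$, and $M=S:=B_2R_2^{-1}B_2^\top$ in case (iii). Then, for some $c>0$,

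$$
-\dot y+c\,|\bar\Theta_1|^2\le\mathcal C(1+|\dot M|)(1+y),
$$

which gives the $L^2$ bound (Theorem 4.1).

For case (iii), the proof in [7] differentiates $S^{\pm1/2}$, using Kronecker products, a Sylvester equation and the implicit function theorem. It then estimates two fundamental matrices by variation of constants. Here all of this is replaced by the inequality $\operatorname{tr}(SP_2SP_1)\ge0$.

For $n=1$, the sign we need comes from the follower's own optimality, whatever $D_2$ is. Cases (i) and (ii) therefore merge, and their conditions on $D_2$ disappear.

Section 2 sets up the leader's problem. Sections 3 and 4 state the characterization and the well-posedness theorem. Section 5 records an application, and Section 6 proves the main results.

### 1.3 Literature review

Feedback Stackelberg equilibria in continuous time go back to Başar and Haurie [1]; see also [2]. Huang and Shi [6] gave a verification theorem with both controls in the diffusion. Our proof of Theorem 3.2 is the usual verification argument, as in [6, 7].

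The representation of a feedback cost by a Lyapunov equation is classical [10]. For Lyapunov and Riccati equations in time-inconsistent LQ control, see Yong [9] and Cai, Chen, Peng and Wei [3]. Global existence for the related Riccati systems of deterministic Nash games was studied, under structural conditions, by Papavassilopoulos and Olsder [8] and by Freiling, Jank and Abou-Kandil [5]. Comparison and trace estimates are standard tools for such equations.

The closest work is [7], to which the formulation and the results listed in Subsection 1.1 are due. We keep three ideas from its proof: completing the square in the leader's equation, estimating $P_1$ before $P_2$, and treating $S$ as the natural metric in case (iii). What we add to that estimate is the pairing with $S$ under the trace, the sign argument for $n=1$, and the use of the square term, which [7] discards.

## 2 Preliminary

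### 2.1 Reformulation of the leader's problem

For $Y\in\mathbb S^n$ and gains $U\in\mathbb R^{m_1\times n}$, $V\in\mathbb R^{m_2\times n}$, set

$$
\begin{aligned}
\mathcal L_{U,V}Y={}&(A+B_1U+B_2V)^\top Y+Y(A+B_1U+B_2V)\\
&+(C+D_1U+D_2V)^\top Y(C+D_1U+D_2V),\\
H_1(Y;U,V)={}&\mathcal L_{U,V}Y+Q_1+U^\top R_1U,\\
H_2(Y;U,V)={}&\mathcal L_{U,V}Y+Q_2+V^\top R_2V.
\end{aligned}
$$

On the cone $\mathbb K=\mathbb S^n_+\times\mathbb S^n_+$, define the following functions of $P=(P_1,P_2)$ and of time:

$$
\begin{aligned}
&N_2=R_2+D_2^\top P_2D_2,\\
&K=-N_2^{-1}(B_2^\top P_2+D_2^\top P_2C),\qquad L=-N_2^{-1}D_2^\top P_2D_1,\\
&\mathbf B=B_1+B_2L,\qquad \mathbf D=D_1+D_2L,\qquad N_1=R_1+\mathbf D^\top P_1\mathbf D,\\
&\Psi=-N_1^{-1}\big[\mathbf B^\top P_1+\mathbf D^\top P_1(C+D_2K)\big].
\end{aligned} \tag{2.1}
$$

Finally, let

$$
F_i(P,U)=H_i(P_i;U,K+LU),\qquad F=(F_1,F_2),\qquad G=(G_1,G_2).
$$

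On $\mathbb K$ we have $N_1,N_2\ge\delta I$. Hence $K,L,\Psi,F$ are measurable in time, and are bounded and Lipschitz on bounded sets of $(P,U)$, uniformly in time.

For a leader's gain $\Theta_1\in L^\infty(0,T;\mathbb R^{m_1\times n})$, consider

$$
-\dot P=F(P,\Theta_1),\qquad P(T)=G. \tag{2.2}
$$

The second component is the follower's Riccati equation, and the first is a linear equation for $P_1$. A *solution* of (2.2), or of the ERE below, is an absolutely continuous $\mathbb K$-valued function satisfying the equation almost everywhere.

**Proposition 2.1.** *Let Assumption 1 hold. Equation (2.2) has a unique solution $P$ on $[0,T]$, and $|P|\le\mathcal C(\kappa)$ whenever $\|\Theta_1\|_\infty\le\kappa$. The follower's unique best response to $u=\Theta_1X$ is $v=\Theta_2^*(\Theta_1)X$, where $\Theta_2^*(\Theta_1)=K+L\Theta_1$. The resulting cost of the leader is*

$$
J(t,\xi;\Theta_1):=\mathcal J_1\big(t,\xi;\Theta_1X,\Theta_2^*(\Theta_1)X\big)=\tfrac12\langle P_1(t)\xi,\xi\rangle. \tag{2.3}
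$$

This is standard LQ theory, but we include a proof in Subsection 6.1. We always use the version of $J$ given by (2.3).

### 2.2 Preliminary results

Recall that $\operatorname{tr}(YZ)\ge0$ and $|Y|\le\operatorname{tr}Y$ for $Y,Z\in\mathbb S^n_+$.

**Lemma 2.1.** *For $P\in\mathbb K$ and all $U,V$,*

$$
H_2(P_2;U,V)=F_2(P,U)+(V-K-LU)^\top N_2(V-K-LU), \tag{2.4}
$$

$$
F_1(P,U)=F_1(P,\Psi)+(U-\Psi)^\top N_1(U-\Psi). \tag{2.5}
$$

*Proof.* Put $\Gamma=K+LU$. By (2.1), the terms of $H_2(P_2;U,V)$ that contain $V$ are

$$
V^\top N_2V-V^\top N_2\Gamma-\Gamma^\top N_2V.
$$

For $V=\Gamma$, the drift and diffusion matrices are $A+B_2K+\mathbf BU$ and $C+D_2K+\mathbf DU$. So the terms of $F_1(P,U)$ that contain $U$ are

$$
U^\top N_1U-U^\top N_1\Psi-\Psi^\top N_1U.
$$

Complete the two squares. ∎

Next we record Itô's formula. With $w_1=u$ and $w_2=v$, let

$$
\begin{aligned}
h_i(Y;x,u,v)={}&2\langle Yx,Ax+B_1u+B_2v\rangle+|x|_{Q_i}^2+|w_i|_{R_i}^2\\
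&+\langle Y(Cx+D_1u+D_2v),Cx+D_1u+D_2v\rangle,
\end{aligned}
$$

so that $h_i(Y;x,Ux,Vx)=\langle H_i(Y;U,V)x,x\rangle$.

**Lemma 2.2.** *Let $Y:[t,T]\to\mathbb S^n$ be absolutely continuous with $Y(T)=G_i$. For adapted square-integrable controls,*

$$
2\mathcal J_i(t,\xi;u,v)=\langle Y(t)\xi,\xi\rangle+\mathbb E_t\int_t^T\big[\langle\dot YX,X\rangle+h_i(Y;X,u,v)\big]ds. \tag{2.6}
$$

*If moreover $-\dot Y=H_i(Y;U,V)$ for bounded measurable gains $U,V$, then $2\mathcal J_i(t,\xi;UX,VX)=\langle Y(t)\xi,\xi\rangle$, and $Y\ge0$ on $[t,T]$.*

*Proof.* Apply Itô's formula to $\langle YX,X\rangle$. The stochastic integral is a martingale, because $\mathbb E\sup|X|^2<\infty$ and the diffusion coefficient is square integrable. In the second assertion the integrand of (2.6) vanishes. Then $Y\ge0$, because the cost is nonnegative for every initial pair. ∎

We also use the Carathéodory existence, uniqueness and continuation theorem.

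**Lemma 2.3** ([4, Chapter 1, §1]). *Let $f:[0,T]\times\mathbb R^d\to\mathbb R^d$ be measurable in $s$. Suppose that on bounded sets of $z$ it is bounded and Lipschitz in $z$, uniformly in $s$. Then $\dot z=f(s,z)$, $z(T)=z_T$, has a unique maximal solution. This solution is either defined on $[0,T]$, or defined and unbounded on some $(\tau,T]$ with $\tau\ge0$.*

## 3 Closed-loop equilibrium strategy of the leader

### 3.1 The equilibrium Riccati equation

**Definition 3.1** ([7, Definition 3.1]). A gain $\bar\Theta_1\in L^\infty(0,T;\mathbb R^{m_1\times n})$ is a *closed-loop equilibrium strategy* if

$$
\liminf_{\varepsilon\to0+}\frac{J(t,\xi;\bar\Theta_1+\mathbf 1_{[t,t+\varepsilon]}\mathbb V)-J(t,\xi;\bar\Theta_1)}{\varepsilon}\ge0\quad\text{a.s.} \tag{3.1}
$$

for every initial pair $(t,\xi)$ and every $\mathbb V\in L^\infty(0,T;\mathbb R^{m_1\times n})$.

**Theorem 3.1.** *Let Assumption 1 hold, and let $P$ solve (2.2) for the bounded gain $\bar\Theta_1$. Then $\bar\Theta_1$ is a closed-loop equilibrium strategy exactly when*

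$$
R_1\bar\Theta_1+\mathbf B^\top P_1+\mathbf D^\top P_1(C+D_2K+\mathbf D\bar\Theta_1)=0\quad\text{a.e. on }[0,T]. \tag{3.2}
$$

The left side of (3.2) equals $N_1(\bar\Theta_1-\Psi(P))$. The equilibrium strategies are therefore the gains $\bar\Theta_1=\Psi(P)$, where $P$ solves the ERE

$$
-\dot P=F\big(P,\Psi(P)\big),\qquad P(T)=G. \tag{3.3}
$$

This is the system (3.7)–(3.8) of [7].

### 3.2 Feedback Stackelberg equilibrium

Now let the leader use a measurable map $u(s,x)$ that is Lipschitz in $x$, and the follower a measurable map $v(s,x,u)$ that is Lipschitz in $(x,u)$. As usual, the Lipschitz constants are uniform in $s$ and the values at the origin are square integrable in $s$, so that (1.1) is well posed.

A pair $(u^*,v^*)$ is a *feedback Stackelberg equilibrium* if, for all $(t,x)$ and all such $u,v$,

$$
\begin{aligned}
\mathcal J_2(t,x;u^*,v^*(u^*))&\le\mathcal J_2(t,x;u^*,v(u^*)),\\
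\mathcal J_1(t,x;u^*,v^*(u^*))&\le\mathcal J_1(t,x;u,v^*(u)).
\end{aligned} \tag{3.4}
$$

**Theorem 3.2.** *Let Assumption 1 hold, and let $P$ solve (3.3) on $[0,T]$. Evaluate $\Psi,K,L$ along $P$. Then $u^*(s,x)=\Psi x$ and $v^*(s,x,u)=Kx+Lu$ form a feedback Stackelberg equilibrium.*

## 4 Global well-posedness of the ERE

**Theorem 4.1.** *Let Assumption 1 hold, let $T>0$ be arbitrary, and assume one of the following.*

- **Case (I):** *$n=1$.*
- **Case (II):** *$D_2=0$, and $S=B_2R_2^{-1}B_2^\top$ is absolutely continuous and positive definite on $[0,T]$.*

*Then the solutions of (3.3) on intervals $[t,T]\subset[0,T]$ obey a bound $|P|\le\mathcal C$ independent of $t$, and (3.3) has a unique solution on $[0,T]$. Consequently, there is exactly one closed-loop equilibrium strategy, up to null sets, and a feedback Stackelberg equilibrium exists.*

**Remark 4.1.** Case (I) contains cases (i) and (ii) of [7], and it allows any $m_1,m_2$ and any bounded $D_2$. Case (II) contains case (iii), in which $S$ is positive definite and of class $C^1$. Neither case restricts $D_1$.

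Our convention that solutions take values in $\mathbb K$ does not weaken uniqueness. By Lemma 2.2, any symmetric solution with well-defined bounded gains has this property.

Assumption 1 alone does not give global solvability.

**Example 4.1.** Let $n=3$ and $m_1=m_2=1$. Take $A=C=Q_i=0$, $R_i=1$, and

$$
B_1=B_2=e_1,\quad D_1=e_2,\quad D_2=e_3,\quad G_1=\operatorname{diag}(1,0,4),\quad G_2=\operatorname{diag}(1,4,0).
$$

For $P_1=\operatorname{diag}(p,0,4)$ and $P_2=\operatorname{diag}(p,4,0)$, we have $P_1D_1=P_2D_2=0$. Thus $L=0$, $K=\Psi=-pe_1^\top$, and

$$
F_i(P,\Psi)=(-4p^2+4p^2+p^2)\,e_1e_1^\top,\qquad i=1,2.
$$

The unique maximal solution of (3.3) is therefore given by $p(s)=(1-T+s)^{-1}$. If $T\ge1$, there is no solution on $[0,T]$.

**Remark 4.2.** The continuation principle [7, Theorem 4.1] words its hypothesis as a bound for solutions on $[0,T]$. Example 4.1 shows that this must be read as a uniform bound for solutions on all intervals $[t,T]$, which is how [7] uses it. In that form the principle is Lemma 6.1(a) below.

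## 5 Application

Consider the asset management model of [7, Section 5], now with time-dependent data. Two agents control the wealth

$$
dX=\Big[rX+\sum_{i=1}^2(\mu_i-r)u_i\Big]ds+\sum_{i=1}^2\sigma_iu_i\,dW(s),
$$

and agent $i$ minimizes $\mathbb E_t\big[\int_t^T\rho_iu_i^2\,ds+(X(T)-z)^2\big]$. Let $r,\mu_i,\sigma_i,\rho_i$ be deterministic, bounded and measurable, with $\rho_i\ge\delta$.

In the variable $X(s)-z\exp(-\int_s^Tr)$, this is a game (1.1)–(1.2) with $n=1$, up to a common factor in the costs. By Theorem 4.1, it has a unique closed-loop equilibrium strategy on every finite horizon. The volatility $\sigma_2$ may vanish on only part of the horizon, which neither case (i) nor case (ii) allows.

## 6 Proof of the main results

### 6.1 A continuation lemma and proof of Proposition 2.1

One lemma serves both (2.2) and (3.3).

**Lemma 6.1.** *Let $\Phi(s,P)$ be either $\Psi(s,P)$ or a fixed bounded gain $\Theta_1(s)$, and consider*

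$$
-\dot P=F(P,\Phi(P)),\qquad P(T)=G. \tag{6.1}
$$

*(a) There is at most one solution on each interval $[t,T]$. If these solutions obey a bound independent of $t$, then there is a solution on $[0,T]$.*

*(b) A solution on $[t,T]$ with $\int_t^T|\Phi(P)|^2ds\le\kappa$ satisfies $|P|\le\mathcal C(\kappa)$ there.*

*Proof.* (a) Let $\pi$ be the nearest-point projection of $\mathbb S^n\times\mathbb S^n$ onto the closed convex set $\mathbb K$. It is $1$-Lipschitz, so Lemma 2.3 applies to the system

$$
-\dot P_i=H_i(P_i;U,V),\qquad P_i(T)=G_i\qquad(i=1,2),
$$

where $U=\Phi(\pi P)$ and $V=K(\pi P)+L(\pi P)U$.

Along a solution on $[t,T]$, the gains $U,V$ are bounded. Lemma 2.2 then gives $P_i\ge0$, that is, $\pi P=P$. This system thus has the same solutions as (6.1), and (a) follows from Lemma 2.3.

(b) Write $U=\Phi(P)$. Taking $V=0$ in (2.4) gives $-\dot P_2\le H_2(P_2;U,0)$. Hence

$$
-\frac{d}{ds}\operatorname{tr}P_2\le\mathcal C(1+|U|^2)(1+\operatorname{tr}P_2),
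$$

and $|P_2|\le\mathcal C(\kappa)$ by Grönwall's inequality. It follows that $|K+LU|\le\mathcal C(\kappa)(1+|U|)$. The equation for $P_1$ now gives

$$
-\frac{d}{ds}\operatorname{tr}P_1\le\mathcal C(\kappa)(1+|U|^2)(1+\operatorname{tr}P_1),
$$

and Grönwall's inequality bounds $P_1$. ∎

*Proof of Proposition 2.1.* Existence, uniqueness and the bound follow from Lemma 6.1 with $\Phi=\Theta_1$. Formula (2.3) follows from Lemma 2.2.

If $x\ne0$, every vector $v$ has the form $Vx$. So (2.4) gives

$$
h_2(P_2;x,\Theta_1x,v)=\langle F_2(P,\Theta_1)x,x\rangle+|v-(K+L\Theta_1)x|_{N_2}^2,
$$

and by continuity this also holds for $x=0$. Substituting into (2.6), we get

$$
2\mathcal J_2(t,\xi;\Theta_1X,v)=\langle P_2(t)\xi,\xi\rangle+\mathbb E_t\int_t^T|v-(K+L\Theta_1)X|_{N_2}^2\,ds. \tag{6.2}
$$

Since $N_2\ge\delta I$, the unique minimizer is $v=(K+L\Theta_1)X$. ∎

### 6.2 Proof of Theorem 3.1

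Put $E=\bar\Theta_1-\Psi(P)$, a bounded function. We must show that (3.1) is equivalent to $E=0$ a.e.

Fix $t$ and $\mathbb V$. For $0<\varepsilon<T-t$, let $P^\varepsilon$ solve (2.2) for the gain $\bar\Theta_1+\mathbf 1_{[t,t+\varepsilon]}\mathbb V$. By uniqueness, $P^\varepsilon(t+\varepsilon)=P(t+\varepsilon)$. By Proposition 2.1, $P$ and $P^\varepsilon$ are bounded uniformly in $\varepsilon$, and hence so are their derivatives. Thus $P^\varepsilon-P=O(\varepsilon)$ uniformly on $[t,t+\varepsilon]$.

Integrate (2.2) over this interval. The Lipschitz property of $F_1$ gives

$$
P_1^\varepsilon(t)-P_1(t)=\int_t^{t+\varepsilon}\big[F_1(P,\bar\Theta_1+\mathbb V)-F_1(P,\bar\Theta_1)\big]ds+O(\varepsilon^2).
$$

By (2.3) and (2.5), the quotient in (3.1) therefore equals

$$
\frac1{2\varepsilon}\int_t^{t+\varepsilon}\Big(|(E+\mathbb V)\xi|_{N_1}^2-|E\xi|_{N_1}^2\Big)ds+O(\varepsilon)|\xi|^2. \tag{6.3}
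$$

If $E=0$ a.e., the integrand is nonnegative, so (3.1) holds for every $t$, $\xi$ and $\mathbb V$.

Conversely, assume (3.1) and choose $\mathbb V=-E$. Let $t$ be a Lebesgue point of $E^\top N_1E$. For each $\xi\in\mathbb R^n$, expression (6.3) tends to $-\frac12|E(t)\xi|_{N_1(t)}^2$. This limit is nonnegative for all $\xi$ only if $E(t)=0$. ∎

### 6.3 Proof of Theorem 3.2

The follower's inequality in (3.4) follows from (6.2) with $\Theta_1=\Psi(P)$.

For the leader, write $u=Ux$ when $x\ne0$, and use continuity at $x=0$. Then (2.5) gives

$$
h_1(P_1;x,u,Kx+Lu)=\langle F_1(P,\Psi)x,x\rangle+|u-\Psi x|_{N_1}^2.
$$

By (2.6) and (3.3),

$$
2\mathcal J_1(t,x;u,v^*(u))=\langle P_1(t)x,x\rangle+\mathbb E_t\int_t^T|u-\Psi X|_{N_1}^2\,ds.
$$

The integral is nonnegative and vanishes for $u=u^*$. ∎

### 6.4 Proof of Theorem 4.1

Let $P$ solve (3.3) on $[t,T]$, and put $\bar\Theta_1=\Psi(P)$. Set $M=1$ in Case (I) and $M=S$ in Case (II). In both cases $M$ is absolutely continuous, and $M\ge\nu I$ on $[0,T]$ for some $\nu>0$.

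**Step 1.** We claim that

$$
\operatorname{tr}(M\,\mathcal L_{0,K}P_1)\le\operatorname{tr}(M\,\mathcal L_{0,0}P_1). \tag{6.4}
$$

In Case (I), the linear map $\mathcal L_{0,K}-\mathcal L_{0,0}$ is multiplication by a number $a$. Taking $U=0$ and $V=0$ in (2.4) gives

$$
aP_2=-K^\top(R_2+N_2)K\le0.
$$

If $P_2>0$, then $a\le0$. If $P_2=0$, then $K=0$ and $a=0$. In either event $aP_1\le0$, which is (6.4).

In Case (II), $D_2=0$ and $B_2K=-SP_2$. The left side of (6.4) minus the right side is

$$
-\operatorname{tr}\big(S(P_2SP_1+P_1SP_2)\big)=-2\operatorname{tr}\big((SP_2S)P_1\big)\le0,
$$

because $SP_2S$ and $P_1$ are positive semidefinite.

**Step 2.** Taking $U=0$ in (2.5) and using $N_1\ge\delta I$, we get

$$
-\dot P_1+\delta\,\bar\Theta_1^\top\bar\Theta_1\le\mathcal L_{0,K}P_1+Q_1.
$$

Let $y=\operatorname{tr}(MP_1)$, so that $y\ge\nu|P_1|$. Multiply the last display by $M$, take the trace and apply (6.4). This gives

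$$
\begin{aligned}
-\dot y+\delta\nu|\bar\Theta_1|^2
&\le\operatorname{tr}\big[M(A^\top P_1+P_1A+C^\top P_1C+Q_1)-\dot MP_1\big]\\
&\le\mathcal C(1+|\dot M|)(1+y).
\end{aligned} \tag{6.5}
$$

Since $\dot M$ is integrable, Grönwall's inequality gives $y\le\mathcal C$ on $[t,T]$. Integrating (6.5) and using $y(t)\ge0$, we then obtain

$$
\int_t^T|\bar\Theta_1|^2ds\le\mathcal C,
$$

with $\mathcal C$ independent of $t$.

Lemma 6.1(b) now bounds $P$ independently of $t$, and Lemma 6.1(a) gives a unique solution on $[0,T]$. The statements about equilibria follow from Theorems 3.1 and 3.2. ∎

## References

[1] T. Başar and A. Haurie, Feedback equilibria in differential games with structural and modal uncertainties, in *Advances in Large Scale Systems*, Vol. 1, JAI Press, 1984.

[2] T. Başar and G. J. Olsder, *Dynamic Noncooperative Game Theory*, 2nd ed., SIAM, 1999.

[3] H. Cai, D. Chen, Y. Peng and W. Wei, On the time-inconsistent deterministic linear-quadratic control, arXiv:2105.03670.

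[4] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.

[5] G. Freiling, G. Jank and H. Abou-Kandil, On global existence of solutions to coupled matrix Riccati equations in closed-loop Nash games, *IEEE Trans. Automat. Control* 41 (1996), 264–269.

[6] Q. Huang and J. Shi, A verification theorem for Stackelberg stochastic differential games in feedback information pattern, arXiv:2108.06498.

[7] Q. Lü, B. Ma and H. Wang, Stackelberg stochastic linear-quadratic differential games: a closed-loop equilibrium approach, arXiv:2604.22317.

[8] G. P. Papavassilopoulos and G. J. Olsder, On the linear-quadratic, closed-loop, no-memory Nash game, *J. Optim. Theory Appl.* 42 (1984), 551–560.

[9] J. Yong, Time-inconsistent optimal control problems and the equilibrium HJB equation, *Math. Control Relat. Fields* 2 (2012), 271–329.

[10] J. Yong and X. Y. Zhou, *Stochastic Controls: Hamiltonian Systems and HJB Equations*, Springer, 1999.
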